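\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}

\title{On a short proof of the robust existence of piecewise quadratic
Lyapunov functions for gene regulatory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a piecewise affine gene network with fixed thresholds and
production rates ranging over a polytope. Pasquini and Angeli gave linear
matrix inequalities and continuity constraints under which convex combinations
of piecewise quadratic functions, one for each vertex, are Lyapunov functions
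for all the systems in the polytope. We derive their theorem from one matrix
identity and one average. The same average covers regulatory domains and
sliding modes, for interior and boundary parameters alike. The argument needs
only a weaker family of inequalities, and allows polytopic uncertainty in the
degradation rates too. A two-gene example is solved in closed form.
\end{abstract}

\section{INTRODUCTION}
The rates in a model of a genetic regulatory network (GRN) are seldom known
exactly, so a stability certificate should cover a whole set of parameters.
For piecewise affine (PWA) models \cite{Casey} it must also account for
solutions that slide along the thresholds.

In \cite{PA18} Pasquini and Angeli used linear matrix inequalities (LMIs) to
construct piecewise quadratic (PWQ) Lyapunov functions for a single PWA
network, building on \cite{JR,ITV}. In \cite{PA19} they let the production
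rates be a convex combination, with weights $\lambda_k$, of $L$ extremal ones.
Their main result is that three families of LMIs on functions $V^1,\dots,V^L$,
together with shared continuity constraints, make $\sum_k\lambda_kV^k$ a
Lyapunov function for the combined system. For regulatory domains the proof
expands the derivative block by block with unknown weights, rearranges the
sums, chooses the weights $1/\prod_{j\ne k}\lambda_j$ and rescales
\cite[(43)--(67)]{PA19}. This needs every $\lambda_k$ to be positive, and the
remaining case is sketched in a remark. Sliding modes and common Lyapunov
functions receive separate arguments. In \cite{PA21} the same authors use an
existence result of this kind to study convergence. The full text of
\cite{PA21} was not available to us, so our comparisons of proofs refer to
\cite{PA19}.

In \cite{WTG} Wang, Tanaka and Griffin bounded a double convex sum of matrices
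by pairing the terms with indices $(k,j)$ and $(j,k)$. This device is now
standard, and in \cite{RP} Ramos and Peres used it for parameter-dependent
Lyapunov functions of linear systems. We borrow it, along with the homogeneous
coordinates of \cite{JR} and the polytope of sliding weights of \cite{PA19}.

What we add is the observation that the Lyapunov matrix, like the vector
field, is a linear function on that polytope, and that a regulatory domain is
the case with no sliding constraint. All three families of LMIs then serve
only to imply one condition on pairs of vertices, whose average is the
theorem. The block computations, the auxiliary weights and the boundary case
disappear, and no result of the cited papers is used.

Sections \ref{sec:not} and \ref{sec:model} fix the notation and the model, and
Section \ref{sec:prob} states the problem. Section \ref{sec:main} contains the
theorem and its proof. An example follows in Section \ref{sec:ex}, and Section
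\ref{sec:end} concludes.

\section{NOTATION AND MATHEMATICAL BACKGROUND}
\label{sec:not}
\emph{Weights} are non-negative numbers with sum one, and $S_L$ is the simplex
of weight vectors in $\R^L$. For $x\in\R^n$ we put $\bar x:=[x^T\ 1]^T$.

Let $D\subseteq\R^n_+$ be a box, possibly unbounded or of lower dimension. The
matrix $\Gamma_D$ has a column $[v^T\ 1]^T$ for each vertex $v$, and a column
$[r^T\ 0]^T$ for each extreme ray $r$, of the closure of $D$. We denote by
$\K_D$ the set of matrices $X\in\R^{(n+1)\times(n+1)}$ that satisfy the LMI
\begin{equation}
\label{eq:cone}
\Gamma_D^T(X+X^T)\Gamma_D+M\preceq0
\end{equation}
for some symmetric, entrywise non-negative $M$. This set is closed under sums
and non-negative multiples, so it is a convex cone.

Inequality \eqref{eq:cone} is the sign test of \cite{ITV}. If $x\in D$, then
$\bar x=\Gamma_Dz$ for some $z\ge0$, and therefore
\begin{equation}
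\label{eq:sign}
2\bar x^TX\bar x\le-z^TMz\le0 .
\end{equation}

\section{PIECEWISE AFFINE MODEL OF A GRN}
\label{sec:model}
The protein concentrations $x\in\R^n_+$ obey $\dot x=f(x)-Cx$, where $C$ is
diagonal with positive diagonal entries. Finitely many thresholds for each
coordinate cut $\R^n_+$ into boxes, called domains. Let $I_D$ be the set of
coordinates that sit at a threshold in the domain $D$. The domain is
\emph{regulatory} if $I_D=\emptyset$ and \emph{switching} otherwise. Let
$R(D)$ be the set of regulatory domains whose closure contains $D$, so that
$R(D)=\{D\}$ when $D$ is regulatory.

In a regulatory domain $E$ the production rate is a constant vector $f_E$, and
\begin{equation}
\label{eq:A}
\dot{\bar x}=A_E\bar x,\qquad
A_E:=\begin{bmatrix}-C&f_E\\0&0\end{bmatrix}.
\end{equation}
In any domain $D$, the velocities in the sense of Filippov are the vectors
$B\bar x$ with $B=\sum_{E\in R(D)}\alpha_EA_E$, for weights $\alpha_E$. We
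call such a matrix $B$ \emph{admissible in $D$} if it is tangent to $D$:
\begin{equation}
\label{eq:tan}
(B\bar x)_i=0,\qquad i\in I_D,\ x\in D .
\end{equation}
As $C$ is diagonal, these components do not depend on $x\in D$. Hence a
solution that stays in $D$ for an interval of time has an admissible velocity
at almost every instant. In a regulatory domain only $A_D$ is admissible. In a
switching domain the admissible matrices describe the sliding modes.

Fix a set $\D$ of domains where monotonicity is required, and a set $\D_C$ of
switching domains where continuity is required. A PWQ function $V$ consists of
a piece $V_E(x)=\bar x^TP_E\bar x$, with $P_E$ symmetric, for each regulatory
$E\in\D$. Each switching $D\in\D$ comes with a chosen neighbour
$E\in R(D)\cap\D$, and we set $P_D:=P_E$.

\begin{definition}
\label{def:lyap}
$V$ is a \emph{PWQ Lyapunov function} if:
\begin{itemize}
\item[(a)] on each $D\in\D_C$, the pieces $V_E$ with $E\in R(D)\cap\D$ agree;
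\item[(b)] $P_DB\in\K_D$ for each $D\in\D$ and each $B$ admissible in $D$.
\hfill$\blacksquare$
\end{itemize}
\end{definition}

The derivative of $\bar x^TP_D\bar x$ along $B\bar x$ is
$2\bar x^TP_DB\bar x$. By \eqref{eq:sign}, condition (b) makes $V$
non-increasing inside the regulatory domains of $\D$ and along the sliding
modes in $\D$. These are the requirements of \cite{PA19}, in their LMI form.
As in that paper, positivity and strict decrease are not part of the
definition.

\section{PROBLEM FORMULATION}
\label{sec:prob}
Take $L$ extremal systems $\Sigma^k:\dot x=f^k(x)-Cx$ and, for
$\lambda\in S_L$, the system
\begin{equation}
\sigma^\lambda:\ \dot x=\sum_{k=1}^L\lambda_kf^k(x)-Cx .
\end{equation}

\begin{assumption}
\label{ass}
The domains, the sets $\D$ and $\D_C$, and the chosen neighbours do not depend
on $\lambda$.\hfill$\blacksquare$
\end{assumption}

This covers the setting of \cite{PA19}, where all the systems share their
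domains and their state transition graph. There $\D_C$ is determined by that
graph and by the polytopes \eqref{eq:W} below. The sink domains (those $E$
that contain $C^{-1}f_E$) are also shared, and may be left out of $\D$.

If $A_E^k$ is the matrix \eqref{eq:A} of $\Sigma^k$, that of $\sigma^\lambda$
is $A_E^\lambda=\sum_k\lambda_kA_E^k$. Likewise, if $V^1,\dots,V^L$ are PWQ
functions with matrices $P_D^k$, then $V^\lambda:=\sum_k\lambda_kV^k$ has
matrices $P_D^\lambda=\sum_k\lambda_kP_D^k$.

\begin{problem}
Give finitely many constraints on $V^1,\dots,V^L$ that make $V^\lambda$ a PWQ
Lyapunov function for $\sigma^\lambda$, for every
$\lambda\in S_L$.\hfill$\blacksquare$
\end{problem}

\subsection{A polytope for each domain}
Let $D\in\D$ be regulatory or switching. For $\gamma=(\gamma_{kE})$, indexed
by $k\in\{1,\dots,L\}$ and $E\in R(D)$, define the linear maps
\begin{equation}
P(\gamma):=\sum_{k,E}\gamma_{kE}P_D^k,\qquad
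A(\gamma):=\sum_{k,E}\gamma_{kE}A_E^k ,
\end{equation}
whose dependence on $D$ is left implicit. The set
\begin{equation}
\label{eq:W}
W_D:=\{\text{weights }\gamma\ |\ A(\gamma)\text{ satisfies \eqref{eq:tan}}\}
\end{equation}
is a simplex cut by linear equations, so it is a polytope, possibly empty. For
a switching domain it is the polytope of \cite[(25)]{PA19}. For a regulatory
domain it is $S_L$.

\section{PAIRS OF VERTICES APPROACH}
\label{sec:main}

\subsection{The theorem and its proof}
\begin{theorem}[Pasquini and Angeli \cite{PA19}]
\label{thm}
Under Assumption \ref{ass}, let $V^1,\dots,V^L$ be PWQ functions that satisfy
the continuity constraints (a). Suppose that, for each regulatory $D\in\D$ and
all $k,j$,
\begin{align}
P_D^kA_D^k&\in\K_D,\label{eq:H1}\\
-(P_D^j-P_D^k)(A_D^j-A_D^k)&\in\K_D,\label{eq:H2}
\end{align}
and that, for each switching $D\in\D$, each vertex $w$ of $W_D$ and all $k$,
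\begin{equation}
\label{eq:H3}
P_D^kA(w)\in\K_D .
\end{equation}
Then $V^\lambda$ is a PWQ Lyapunov function for $\sigma^\lambda$, for every
$\lambda\in S_L$.
\end{theorem}

\begin{proof}
Condition (a) is linear in $V$, so it passes to $V^\lambda$. For (b), let
$B=\sum_E\alpha_EA_E^\lambda$ be admissible in $D\in\D$. The weights
$\gamma_{kE}:=\lambda_k\alpha_E$ give $P(\gamma)=P_D^\lambda$ and
$A(\gamma)=B$. In particular $\gamma\in W_D$, so $\gamma=\sum_u\mu_uu$ for
some weights $\mu_u$ on the vertices $u$ of $W_D$. By linearity,
\begin{equation}
\label{eq:avg}
P_D^\lambda B=\frac12\sum_{u,v}\mu_u\mu_v\,[P(u)A(v)+P(v)A(u)] .
\end{equation}
As $\K_D$ is a convex cone, it suffices to show that, for all vertices $u,v$
of $W_D$, equal or not,
\begin{equation}
\label{eq:pair}
P(u)A(v)+P(v)A(u)\in\K_D .
\end{equation}
If $D$ is switching, both terms are convex combinations of matrices
\eqref{eq:H3}. If $D$ is regulatory, $u$ and $v$ are vertices of $S_L$, say
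the $k$th and the $j$th, and
\begin{equation}
\label{eq:id}
\begin{split}
P_D^kA_D^j+P_D^jA_D^k={}&P_D^kA_D^k+P_D^jA_D^j\\
&-(P_D^j-P_D^k)(A_D^j-A_D^k)
\end{split}
\end{equation}
lies in $\K_D$ by \eqref{eq:H1} and \eqref{eq:H2}.
\end{proof}

\begin{remark}
The hypotheses are those of \cite[Sec.~VI]{PA19}, in factored form. Indeed, if
$P=\left[\begin{smallmatrix}Q&d\\d^T&\omega\end{smallmatrix}\right]$ and
$A=\left[\begin{smallmatrix}-C&f\\0&0\end{smallmatrix}\right]$, then
\[
PA+A^TP=\begin{bmatrix}-QC-CQ&Qf-Cd\\ f^TQ-d^TC&2d^Tf\end{bmatrix}.
\]
In \cite{PA19} the first block is written $-2QC$, which has the same quadratic
form. The formula applies to $A_D^j-A_D^k$ with $C$ replaced by $0$. Thus
\eqref{eq:H1}, \eqref{eq:H2} and \eqref{eq:H3} are the LMIs (41), (64) and
(39) of that paper, and (b) includes its target LMI (43). Condition
\eqref{eq:H2} is a multiconvexity constraint in the spirit of
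\cite{GAC}.\hfill$\blacksquare$
\end{remark}

\begin{remark}
If $V^1=\dots=V^L$, then \eqref{eq:H2} holds trivially, and we recover the
common Lyapunov function of \cite[Sec.~V]{PA19}. Also, any convex cone can
replace $\K_D$ in the proof. So the theorem still holds if, in some domains,
hypotheses and conclusion are both read as pointwise inequalities
$\bar x^TX\bar x\le0$ on $D$.\hfill$\blacksquare$
\end{remark}

\subsection{Weaker constraints and uncertain degradation}
\begin{corollary}
\label{cor}
Let each $\Sigma^k$ have its own positive diagonal degradation matrix $C^k$,
and let that of $\sigma^\lambda$ be $\sum_k\lambda_kC^k$. Under Assumption
\ref{ass}, suppose that the PWQ functions $V^1,\dots,V^L$ satisfy (a), and
that \eqref{eq:pair} holds for every $D\in\D$. Then $V^\lambda$ is a PWQ
Lyapunov function for $\sigma^\lambda$, for every $\lambda\in S_L$.
\end{corollary}

\begin{proof}
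Form $A_E^k$ with $C^k$ in \eqref{eq:A}. We still have
$A_E^\lambda=\sum_k\lambda_kA_E^k$, and the components in \eqref{eq:tan} are
still independent of $x\in D$. The proof of Theorem \ref{thm}, up to
\eqref{eq:pair}, applies unchanged.
\end{proof}

\begin{remark}
The constraints \eqref{eq:pair} are again LMIs, although their number is
quadratic in the number of vertices of $W_D$. Even for fixed $C$ they accept
functions that Theorem \ref{thm} rejects. Take $n=1$, $D=[0,1)$,
$\dot x=b_k-x$ and $V^k=-b_kx$, with $b_1=2$ and $b_2=3$. The derivative of
$V^k$ along $\Sigma^j$ is $-b_k(b_j-x)$, which is affine and negative on $D$.
So \eqref{eq:pair} holds, by Remark \ref{rem:aff} below. However,
\eqref{eq:H2} would imply $(b_2-b_1)^2\le0$.\hfill$\blacksquare$
\end{remark}

\begin{remark}
\label{rem:aff}
If $2\bar x^TX\bar x$ is an affine function $a^T\bar x$ that is non-positive
on $D$, then $X\in\K_D$. To see this, let $e$ be the last unit vector. Then
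$X+X^T=\frac12(ae^T+ea^T)$, with $\Gamma_D^Ta\le0$ and $\Gamma_D^Te\ge0$. So
$M=-\Gamma_D^T(X+X^T)\Gamma_D$ is entrywise non-negative and satisfies
\eqref{eq:cone}.\hfill$\blacksquare$
\end{remark}

\section{EXAMPLE}
\label{sec:ex}
\subsection{Negative feedback loop}
Consider the network
\begin{equation}
\begin{cases}
\dot x_1=b_1\mathbf 1_{\{x_2<1\}}-c_1x_1\\
\dot x_2=b_2\mathbf 1_{\{x_1>1\}}-c_2x_2
\end{cases}
\end{equation}
where $(b_1,b_2,c_1,c_2)$ ranges over any polytope on which $b_i>c_i>0$. Its
vertices give the extremal systems. Such loops are known to converge
\cite{FG}, and we use this one only to illustrate the constraints. We require
continuity and monotonicity everywhere.

Put $y_i:=x_i-1$. In a regulatory domain, $\Sigma^k$ reads
$\dot y=g^k-C^ky$ for a constant vector $g^k$. Here $g_1^k$ has the sign of
$-y_2$, and $g_2^k$ has the sign of $y_1$. Take the usual energy function of
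the undamped system $\dot y=g^k$:
\begin{equation}
V^k:=g_2^ky_1-g_1^ky_2=|g_2^ky_1|+|g_1^ky_2| .
\end{equation}
It is continuous, since $g_2^k$ jumps only at $y_1=0$ and $g_1^k$ only at
$y_2=0$. Its derivative along $\Sigma^j$ is
\begin{equation}
(g_2^kg_1^j-g_1^kg_2^j)-c_1^j|g_2^ky_1|-c_2^j|g_1^ky_2| .
\end{equation}
The term in parentheses is antisymmetric in $k$ and $j$, so it cancels in
\eqref{eq:pair}. What remains is affine and non-positive in each regulatory
domain, and Remark \ref{rem:aff} applies.

On each of the four one-dimensional switching domains, all the adjacent fields
cross strictly in the same direction, so $W_D$ is empty. At the point $y=0$ we
have $\Gamma_D=\bar x$ and $A(w)\bar x=0$ for $w\in W_D$, so \eqref{eq:pair}
holds with $M=0$. By Corollary \ref{cor}, $V^\lambda$ is a Lyapunov function
for $\sigma^\lambda$ for every $\lambda\in S_L$.

\section{CONCLUSIONS AND FUTURE WORK}
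\label{sec:end}
The theorem of \cite{PA19} follows from the identity \eqref{eq:id} and the
average \eqref{eq:avg}. The argument also shows that the pair constraints
\eqref{eq:pair} can replace the three original families of LMIs, and that the
degradation rates may vary with the production rates. The thresholds were
fixed throughout. Uncertain thresholds, for which the cones $\K_D$ themselves
depend on $\lambda$, are a natural next case.

\begin{thebibliography}{10}

\bibitem{Casey}
R.~Casey, H.~de~Jong, and J.-L. Gouz\'e, ``Piecewise-linear models of genetic
regulatory networks: Equilibria and their stability,'' \emph{J. Math. Biol.},
vol.~52, pp.~27--56, 2006.

\bibitem{PA18}
M.~Pasquini and D.~Angeli, ``On piecewise quadratic Lyapunov functions for
piecewise affine models of gene regulatory networks,'' in \emph{Proc. IEEE
Conf. Decision and Control}, 2018, pp.~1071--1076.

\bibitem{JR}
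M.~Johansson and A.~Rantzer, ``Computation of piecewise quadratic Lyapunov
functions for hybrid systems,'' \emph{IEEE Trans. Autom. Control}, vol.~43,
no.~4, 1998.

\bibitem{ITV}
R.~Iervolino, D.~Tangredi, and F.~Vasca, ``Lyapunov stability for piecewise
affine systems via cone-copositivity,'' \emph{Automatica}, vol.~81,
pp.~22--29, 2017.

\bibitem{PA19}
M.~Pasquini and D.~Angeli, ``On the robust existence of piecewise quadratic
Lyapunov functions for hybrid models of gene regulatory networks,''
arXiv:1906.12216, 2019.

\bibitem{PA21}
M.~Pasquini and D.~Angeli, ``On convergence for hybrid models of gene
regulatory networks under polytopic uncertainties: a Lyapunov approach,''
\emph{J. Math. Biol.}, vol.~83, 2021.

\bibitem{WTG}
H.~O. Wang, K.~Tanaka, and M.~F. Griffin, ``An approach to fuzzy control of
nonlinear systems: Stability and design issues,'' \emph{IEEE Trans. Fuzzy
Syst.}, vol.~4, no.~1, pp.~14--23, 1996.

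\bibitem{RP}
D.~C.~W. Ramos and P.~L.~D. Peres, ``An LMI condition for the robust stability
of uncertain continuous-time linear systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~47, no.~4, pp.~675--678, 2002.

\bibitem{GAC}
P.~Gahinet, P.~Apkarian, and M.~Chilali, ``Affine parameter-dependent Lyapunov
functions and real parametric uncertainty,'' \emph{IEEE Trans. Autom.
Control}, vol.~41, no.~3, pp.~436--442, 1996.

\bibitem{FG}
E.~Farcot and J.-L. Gouz\'e, ``Periodic solutions of piecewise affine gene
network models: the case of a negative feedback loop,'' arXiv:q-bio/0611028,
2006.

\end{thebibliography}
\end{document}
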